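# Certifying Memory Decisions under an Unknown Confusion Matrix: A Sharp Computational Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A revised decision policy is often judged against reports whose confusion matrix is unknown. A sharp criterion for improvement is available when all classes share one error background. For general channels, the question becomes a nonconvex matrix factorization problem. We determine how closely an efficient procedure can solve it.

Suppose that each class is misreported with probability at most $\eta$. Define the separation of a revision as the total variation distance from the observed law to the nearest law with a non-improving explanation. One linear program certifies every revision whose separation exceeds $\eta^2/(1-\eta)^2$. For every $\delta>0$ and all small $\eta$, certification at separation $(1-\delta)\eta^2$ is NP-hard. This holds even when the observed law is known exactly and the revision preserves prediction counts. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the efficient threshold is therefore $(1+o(1))\eta^2$, although the statistical threshold is zero.

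The gap vanishes for relay channels, which describe repeated copying through an arbitrary unknown kernel. These channels need no noise bound, and they form the largest family of invertible channels that contains the identity and has convex identified sets. The same duality yields certificates for dependent histories and constructs revisions with optimal guaranteed gain.

## 1. Introduction

An agent that changes how it reads its memory needs evidence that the new policy is more accurate. The true state is rarely available, so the comparison uses reports from a source of unknown reliability. Systematic errors in those reports can reverse the ranking of two policies.

Singh (2026) shows that improvement can be certified without calibrating the source. His categorical model is the shared-background channel: a report either copies the state or draws from one unknown distribution. He derives the sharp interval of policy gains, bounds the background with witness regions, and cancels it with revisions that preserve prediction counts. He also lists the restricted channel as a limitation. A source that confuses one particular pair of values already falls outside it.

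Existing tools for general confusion matrices lie at two extremes. Contamination bounds are easy to compute, but they ignore the fact that one channel acts on all histories (Horowitz and Manski, 1995). Sharp bounds use this fact, but they require nonconvex optimization (Molinari, 2008; Duarte et al., 2024). Neither approach says which identified improvements can be certified efficiently.

We distinguish identification from efficient certification. An improvement is identified when every explanation of the observed law gives it a positive gain. Its separation measures how far that law must move before this fails. Any positive separation can be detected with enough data and unlimited computation. We seek the smallest separation that polynomial computation can detect.

Our certificate rests on a difference of squares. Write the channel as $C=(1-\eta)I+\eta T$, where $T$ is stochastic, and put $\lambda=\eta/(1-\eta)$. Then

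$$(I-\lambda T)\,C=(1-\eta)(I-\lambda^2T^2)\le(1-\eta)I \tag{1}$$

entrywise. This turns a bilinear equation in two unknowns into a linear inequality. The discarded term has mass $\lambda^2$. We show that no efficient method can recover any fixed fraction of this loss as $\eta\to0$.

The paper makes four contributions.

1. We locate the threshold for efficient certification under an arbitrary confusion matrix, including its leading constant (Theorem 1).
2. We remove the threshold for relay channels, with no assumption on signal strength (Theorem 3).
3. We enclose the identified set of clean laws in a polytope. The polytope is exact for relay channels, and its tolerance for general channels is optimal to leading order (Theorem 4 and Proposition 5).
4. We certify batches with dependent histories and select revisions without imposing count preservation (Theorem 6 and Proposition 7).

The main text states these results and discusses their scope. The appendices contain all proofs.

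## 2. Memory Revisions and the Channel Contract

Let $Z\in[K]$ be the state, $H$ the history available to a policy, and $Y\in[K]$ an audit report. The report is independent of $H$ given $Z$. Its channel is the matrix $C_{kj}=\mathbb P(Y=k\mid Z=j)$. All stochastic matrices have columns summing to one. The history space $\mathcal H$ is finite except in Section 5.

A *table* $P$ assigns a vector $P_h\in\mathbb R^K$ to each history. Its entries are $P(h,k)$, and $|P_h|$ is the sum of the entries of $P_h$. A *law* is a nonnegative table of total mass one. Matrices act on each $P_h$ separately. Inequalities and positive parts are entrywise, and $\langle\cdot,\cdot\rangle$ is the entrywise inner product. The total variation (TV) distance between laws is $\mathrm{TV}(P,Q)=\|(P-Q)_+\|_1$.

The clean law $R$ of $(H,Z)$ and the observed law $P$ of $(H,Y)$ satisfy $P=CR$. Fix an incumbent $b(H)$ and a candidate $g(H)$. With $f(h)=e_{g(h)}-e_{b(h)}$, the accuracy gain is

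$$\Delta=\langle f,R\rangle .$$

### 2.1 Channel Families

Throughout, $\lambda=\eta/(1-\eta)$. The *general family* contains every channel that misreports each class with probability at most $\eta$:

$$\mathcal A_\eta=\{(1-\eta)I+\eta T:\ T\text{ stochastic}\}.$$

A *relay channel* models copying. A report is correct with probability $1-\eta$. Otherwise it is another report passed through an unknown kernel $T$. Thus $C=(1-\eta)I+\eta TC$, which gives

$$\mathcal L_\eta=\{(1-\eta)(I-\eta T)^{-1}:\ T\text{ stochastic}\},\qquad \mathcal L=\bigcup_{0<\eta<1}\mathcal L_\eta .$$

For rates $r_{jk}\ge0$, define $L_rx=\sum_{j\ne k}r_{jk}x_j(e_j-e_k)$. A relay channel has inverse $I+\lambda(I-T)$. Conversely, $I-L_r/\lambda$ is stochastic for large $\lambda$. Hence

$$\mathcal L=\{(I+L_r)^{-1}:r\ge0\}. \tag{2}$$

Equivalently, $\mathcal L$ consists of the invertible channels whose inverses have nonpositive off-diagonal entries. This is the recoverability condition of Blanchard and Scott (2014).

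The relay family has the full dimension $K(K-1)$ and permits arbitrarily weak audits. The shared-background channels $\rho I+u\mathbf 1^{\mathsf T}$ form the subfamily in which $r_{jk}$ depends only on $k$.

### 2.2 Separation

Fix a channel family $\mathcal C$. A law is *null* if it equals $CR$ for some $C\in\mathcal C$ and some law $R$ with $\langle f,R\rangle\le0$. The *separation* of $P$ is

$$d(P)=\inf\{\mathrm{TV}(P,Q):Q\text{ is null}\}.$$

A test has level $\alpha$ if it accepts the revision with probability at most $\alpha$ under every null law.

Let $\widehat P$ be the empirical law of $n$ independent and identically distributed (iid) records. The rule $d(\widehat P)>\gamma/2$ detects any separation $\gamma>0$ with $n=O((|\mathcal H|K+\log(1/\alpha))/\gamma^2)$. The difficulty lies in evaluating this rule.

## 3. Efficient Certification without Source Calibration

**Theorem 1 (Sharp computational threshold).** *Let the channel family be $\mathcal A_\eta$.*

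*(i) Let $0<\eta\le1/2$ and $\gamma,\alpha\in(0,1)$. There is a level-$\alpha$ test that accepts with probability at least $1-\alpha$ whenever*

$$d(P)\ge\frac{\eta^2}{(1-\eta)^2}+\gamma .$$

*It uses $O((|\mathcal H|K+\log(1/\alpha))/\gamma^2)$ iid records and solves one linear program of size polynomial in $|\mathcal H|$ and $K$.*

*(ii) For every $\delta\in(0,1)$ there is $\eta_0>0$ such that the following holds for each fixed rational $\eta\in(0,\eta_0)$. Given $g$, $b$ and the exact rational law $P$, it is NP-hard to distinguish*

$$P\text{ is null}\qquad\text{from}\qquad d(P)\ge(1-\delta)\eta^2 .$$

*This remains true when $g$ and $b$ differ on only two histories and predict each class equally often under $P$.*

Records can be simulated from an explicit law. Part (ii) therefore excludes every polynomial-time test with level $1/3$ and power $2/3$ at that separation, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. The two bounds have ratio tending to one as $\eta\to0$. Appendices A and B give the proofs, and Table 1 compares the channel families.

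| Channel family | Dimension | Exact improvement criterion |
|---|---|---|
| Shared background (Singh, 2026) | $K$ | Closed form |
| Relay, any noise level | $K(K-1)$ | Linear program |
| General, small noise bound $\eta$ | $K(K-1)$ | NP-hard, with efficient threshold $(1+o(1))\eta^2$ |

*Table 1: Deciding whether every compatible explanation has positive gain.*

### 3.1 Relabeling Scores

We treat $\mathcal A_\eta$ and $\mathcal L_\eta$ together by setting

$$(\kappa,\epsilon_0)=\begin{cases}(\lambda,\lambda^2)&\text{for }\mathcal A_\eta,\ \eta\le1/2,\\(\eta,0)&\text{for }\mathcal L_\eta,\ \eta<1.\end{cases}$$

A *score* $t$ assigns a reward $t_k(h)\ge0$ to label $k$ at history $h$. Define

$$\Phi_P(t)=\max_{T\text{ stochastic}}\langle t,TP\rangle=\sum_j\max_k\mathbb E_P[\mathbf 1\{Y=j\}\,t_k(H)].$$

This is the largest reward obtainable by relabeling the report without seeing the history. For $\theta\ge0$, put

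$$V_P(t,\theta)=\mathbb E_P[t_Y(H)]-\kappa\,\Phi_P(t)-(1-\eta)\,\mathbb E_P\max_k\{t_k(H)-\theta f_k(H)\}. \tag{3}$$

Let $M(P)$ be the maximum of $V_P(t,\theta)$ over $0\le t\le1$ and $0\le\theta\le1$. Introducing one variable for each inner maximum makes this a linear program.

**Lemma 2 (Scores measure separation).** *Let the family be $\mathcal A_\eta$ or $\mathcal L_\eta$. If $P=CR$ with $C$ in the family, then*

$$V_P(t,\theta)\le(1-\eta)\,\theta\,\langle f,R\rangle\qquad\text{for all }t\ge0,\ \theta\ge0. \tag{4}$$

*The function $M$ is $4$-Lipschitz in TV, and every law satisfies*

$$(1-\eta)\,(d(P)-\epsilon_0)\le M(P)\le4\,d(P). \tag{5}$$

A score with positive value therefore certifies improvement. Anyone holding $P$ can check it without estimating the channel.

### 3.2 A Three-Class Example

Take two equally likely histories. At the first, the report law is $(1-\eta,\eta,0)$, the candidate predicts class 2, and the incumbent predicts class 3. At the second, the policies agree.

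Suppose first that the second history always produces report 3. All reports of class 2 may then be errors from class 1. The gain can be zero, so the law is null for $\mathcal A_\eta$.

Suppose instead that the second history always produces report 1. This shows that class 1 is never misreported. The scores $(1,2,0)$ and $(1,0,0)$ at the two histories give

$$V_P(t,1)=\tfrac{\eta}{2}(1-3\lambda),$$

which certifies the revision for $\eta<1/4$. After halving $t$ and $\theta$, (5) shows that the separation is at least of order $\eta$.

The shared-background criterion would accept both cases, because class 2 is never reported at the second history. A bound that allows a different channel at each history rejects both. The relabeling score tells them apart.

### 3.3 Weak Audits

For $\mathcal L_\eta$, Lemma 2 has no additive loss. However, it requires a known $\eta$, and its lower bound weakens as $\eta\to1$. A second linear program removes both restrictions.

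**Theorem 3 (Relay certification at any signal strength).** *Let the channel family be $\mathcal L$. For $\gamma,\alpha\in(0,1)$ there is a level-$\alpha$ test that solves one linear program of polynomial size. If $\min_j\mathbb P(Y=j)\ge\mu>0$, then*

$$O\!\left(\frac{K^2\,(|\mathcal H|+\log(K/\alpha))}{\mu\,\gamma^2}\right)$$

*iid records suffice for acceptance with probability at least $1-\alpha$ whenever $d(P)\ge\gamma$. The test needs neither $\mu$ nor a noise bound.*

The sample size does not involve the condition number of the channel. Appendix C obtains this from a hitting-time inequality for Markov chains.

## 4. Identification of the Clean Law and the Gain

Fix an observed law $P$ and a channel family. Let $\mathcal I_\epsilon$ contain the laws $R$ that have the same history marginal as $P$ and satisfy

$$\|CR_h-P_h\|_1\le2\epsilon|P_h|\quad\text{for all }h$$

for some channel $C$ in the family. Thus $\mathcal I_0$ is the identified set. The larger set $\mathcal I_\epsilon$ allows each conditional report law to be off by $\epsilon$ in TV. Define the polytope

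$$\mathcal P=\{R\ge0:\ |R_h|=|P_h|\text{ for all }h,\ \ P\le(1-\eta)R+\kappa TP\text{ for some stochastic }T\}.$$

**Theorem 4 (Polyhedral identification).** *Let $f$ be any real table.*

*(i) For $\mathcal A_\eta$ and $\mathcal L_\eta$, we have $\mathcal I_0\subseteq\mathcal P\subseteq\mathcal I_{\epsilon_0}$, and*

$$\min_{R\in\mathcal P}\langle f,R\rangle=\frac1{1-\eta}\max_{t\ge0}V_P(t,1). \tag{6}$$

*(ii) For $\mathcal L$, the set $\mathcal I_0$ is a polytope. The attainable values of $\langle f,R\rangle$ form a closed interval with lower endpoint*

$$\max\Big\{\mathbb E[s_Y(H)]:\ s\le f,\ \ \mathbb E\big[\mathbf 1\{Y=j\}(s_j(H)-s_k(H))\big]\ge0\text{ for all }j,k\Big\}. \tag{7}$$

Upper endpoints follow by replacing $f$ with $-f$. Because $f$ is arbitrary, the theorem also covers class prevalences, cost-weighted risks and subgroup error rates.

The constraints in (7) say that no relabeling of the reports can raise the expected score. For the shared-background subfamily, the same proof gives only the summed constraints $\mathbb E[s_Y-s_k]\ge0$. These exclude constant relabelings, and they give a dual form of the interval in Theorem 3 of Singh (2026).

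The next result shows that neither the relay condition nor the tolerance $\epsilon_0$ is an artifact of the proof.

**Proposition 5 (Limits of exact identification).**

*(i) Suppose a channel family contains $I$, and $\mathcal I_0$ is convex for every observed law. Then every invertible member of the family is a relay channel.*

*(ii) Take $\mathcal A_\eta$, with rational $\delta$ and $\eta$ as in Theorem 1(ii). It is NP-hard to distinguish whether the smallest gain on $\mathcal I_0$ is $0$ or $(1-\delta)\eta$. For $\epsilon<(1-\delta)\eta^2$, it is also NP-hard to output any number between the smallest gains on $\mathcal I_\epsilon$ and on $\mathcal I_0$.*

The uncorrected gain $\langle f,P\rangle$ is always within $2\eta$ of the exact endpoint. Part (ii) says that this trivial accuracy cannot be improved in order. The second-order guarantee in Theorem 4 must therefore be stated as a tolerance on the data. Appendix D proves both results.

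## 5. Finite-Sample Certificates for Dependent Histories

We now allow arbitrary histories and states $(H_i,z_i)_{i=1}^n$. Let $f_i=e_{g_i}-e_{b_i}$. The target is the batch gain $\Delta_n=n^{-1}\sum_if_i(z_i)$.

Fix $\theta\in[0,1]$ before the audit. Choose the predictions and a score $t_i\in[0,1]^K$ before report $Y_i$ arrives. They may depend on earlier reports. Given $z_i$ and all preceding information, assume that the law of $Y_i$ is within TV distance $\zeta$ of $Ce_{z_i}$. Here $C$ is one unknown channel in $\mathcal A_\eta$ or $\mathcal L_\eta$, and $\zeta\geq0$ is a declared deviation budget. Set

$$\widehat V_n=\frac1n\Big[\sum_it_i(Y_i)-\kappa\sum_j\max_k\sum_{i:Y_i=j}t_i(k)-(1-\eta)\sum_i\max_k\{t_i(k)-\theta f_i(k)\}\Big],$$

$$B_n=\widehat V_n-2\zeta-\sqrt{2\log(1/\alpha)/n}.$$

**Theorem 6 (Batch certificate).** *With probability at least $1-\alpha$,*

$$B_n\le(1-\eta)\,\theta\,\Delta_n .$$

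*On this event, $B_n>0$ implies $\Delta_n>0$.*

*Suppose further that, given the histories and forecasts $\hat q_i$, the reports are independent with laws $q_i$. Let $\xi=n^{-1}\sum_i\mathrm{TV}(q_i,\hat q_i)$, and let $P_n$ be the law with rows $q_i/n$. Choose $(t,\theta)$ to attain $M$ for the law with rows $\hat q_i/n$. Then $B_n>0$ with conditional probability at least $1-\beta$ if*

$$(1-\eta)(d(P_n)-\epsilon_0)>4\xi+2\zeta+\sqrt{\frac{2\log(1/\alpha)}n}+\sqrt{\frac{2(K\log K+\log(1/\beta))}n}.$$

The confidence radius equals that of the balanced-batch certificate in Singh (2026, Theorem 7). It has no penalty for the $K(K-1)$ unknown channel parameters. Inaccurate forecasts affect only power. Replacing $\alpha$ by $\alpha/(n(n+1))$ makes the validity statement hold simultaneously for all $n$. Appendix E contains the proof.

## 6. Constructing the Best Certifiable Revision

Count preservation can discard useful changes. The dual programs let us optimize the revision and its certificate together.

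Allow $g(h)$ to be a probability vector, so that $f(h)=g(h)-e_{b(h)}$. Let $\mathcal G$ be an explicitly described polytope of such policies that contains the incumbent. For example, each history may accept a given proposal with any probability. Write $\underline\Delta_\epsilon(g)$ for the smallest gain of $g$ on $\mathcal I_\epsilon$.

**Proposition 7 (Optimal guaranteed gain).** *For $\mathcal A_\eta$ or $\mathcal L_\eta$, maximizing $V_P(t,1)$ over $t\ge0$ and $g\in\mathcal G$ is a linear program. Its solution $g^*$ satisfies*

$$\underline\Delta_0(g^*)\ \ge\ \max_{g\in\mathcal G}\underline\Delta_{\epsilon_0}(g)\ \ge\ 0 .$$

*For $\mathcal L$, maximizing (7) over $s$ and $g$ maximizes $\underline\Delta_0(g)$ exactly.*

In the shared-background program, a count-preserving revision with nonnegative observed gain is feasible with $s=f$. Optimizing over all scores and revisions therefore includes the balanced construction as a special case. Appendix E proves the proposition.

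## 7. Related Work

The results connect noisy-label evaluation, partial identification and the complexity of nonnegative factorization.

### 7.1 Noisy Labels and Policy Certification

Singh (2026) is the closest work. We take from it the certification problem, the fixed-batch setting and the deviation budget. We also use its observation that concentration is needed only at the true channel.

Scott et al. (2013) describe all binary contamination models compatible with the data. Blanchard and Scott (2014) and Katz-Samuels et al. (2019) identify multiclass models under recoverability and joint irreducibility. Theorems 3 and 4(ii) keep the first condition and drop the second. Loss correction instead inverts a known or estimated channel (Patrini et al., 2017). Recent sequential comparisons of model updates reduce the number of trusted labels required (Balachandran, 2026; Zhou et al., 2026). Our audits contain no trusted labels.

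### 7.2 Partial Identification

Molinari (2008) characterizes sharp regions for misclassified data through sets of feasible confusion matrices. Finkelstein et al. (2021) obtain linear programs when the measurement assumptions are linear in the latent law. Duarte et al. (2024) use polynomial programming for general discrete models. We are not aware of an earlier polynomial-time bound for a common unknown channel with a second-order guarantee, or of a matching hardness result.

### 7.3 Factorization, Duality and Hardness

The equation $P=CR$ is a nonnegative matrix factorization. This problem is NP-hard (Vavasis, 2009), although separable instances are tractable (Arora et al., 2012). Those results do not give a threshold when one factor is near the identity. Gillis (2012) uses matrices with nonpositive off-diagonal entries to obtain a convex preprocessing step. The convexity in Theorem 4(ii) has the same origin.

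The constraints in (7) are those of swap regret (Blum and Mansour, 2007). Their duality with Markov kernels appears in game theory (Myerson, 1997). The comparison of statistical and efficient testing thresholds follows Berthet and Rigollet (2013). Our lower bound uses worst-case Label Cover hardness.

## 8. Limitations

Theorem 1 determines the threshold to leading order as $\eta\to0$. We do not determine it at a fixed $\eta$, and the value $\eta_0$ from the reduction can be very small. The hardness is worst-case and needs a growing number of classes. For fixed $K$, a grid over channels detects any positive separation.

The general family requires an externally justified noise bound. The relay family requires none, but it excludes some simple channels, such as a single cyclic flip among three classes. Both families assume that one channel acts on all histories, up to the budget in Section 5.

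We do not claim optimal dependence of the sample sizes on $K$ or $|\mathcal H|$. On large history spaces, power depends on the quality of the report forecasts. The paper contains no experiments.

## 9. Conclusion

Certification without calibration extends from a shared error background to arbitrary confusion matrices. A linear program detects every improvement whose separation exceeds the noise rate squared, to leading order, and doing better is NP-hard. Relay channels are the largest invertible family containing the identity for which identification stays convex. For them, certification is sharp and efficient at every signal strength.

## AI Use Statement

An AI system developed the results and wrote this paper. The proofs have not been independently reviewed.

## Appendix A. Proof of the Efficient Certificate

We prove Lemma 2 and then Theorem 1(i).

### A.1 Validity and Continuity

Let $T$ be the stochastic matrix that defines $C$. For $\mathcal A_\eta$, equation (1) gives $(I-\kappa T)C\le(1-\eta)I$. For $\mathcal L_\eta$, the same relation holds with equality. If $P=CR$, then

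$$P-\kappa TP\le(1-\eta)R. \tag{8}$$

Pair (8) with $t\ge0$ and use $\langle t,TP\rangle\le\Phi_P(t)$. Since $R$ and $P$ have the same history marginal,

$$\langle t,R\rangle\le\theta\langle f,R\rangle+\mathbb E_P\max_k(t_k-\theta f_k).$$

These inequalities prove (4).

Now let $0\le t\le1$ and $0\le\theta\le1$. The function $\max_k(t_k-\theta f_k)$ takes values in $[0,2]$. Also, $\Phi_P(t)$ is a maximum of expectations of $[0,1]$-valued functions, and $\kappa\le1$. The three terms of (3) therefore have TV Lipschitz constants at most $1$, $1$ and $2$. Hence $M$ is $4$-Lipschitz. By (4), $M(Q)\le0$ for every null $Q$, so $M(P)\le4d(P)$.

### A.2 From Separation to a Score

Let $\mathcal R_0$ be the set of laws with $\langle f,R\rangle\le0$. It is nonempty because it contains the point mass at any $(h,b(h))$. Define

$$\varrho=\min_{R\in\mathcal R_0,\ T\text{ stochastic}}\big\|(P-(1-\eta)R-\kappa TP)_+\big\|_1 .$$

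We have $\|X_+\|_1=\max_{0\le t\le1}\langle t,X\rangle$ for every table $X$. The minimax theorem therefore gives a score $0\le t\le1$ with

$$\varrho=\langle t,P\rangle-\kappa\Phi_P(t)-(1-\eta)a,\qquad a=\max_{R\in\mathcal R_0}\langle t,R\rangle\le1 .$$

By linear programming duality, $a=\max_{h,k}\{t_k(h)-\theta f_k(h)\}$ for some $\theta\ge0$. If the policies disagree anywhere, some entry of $f$ equals $-1$, and so $\theta\le a\le1$. Otherwise we take $\theta=0$. Thus $M(P)\ge V_P(t,\theta)\ge\varrho$.

Let $(R,T)$ attain $\varrho$, and let $X\ge0$ be the positive part in its definition. Then $\|X\|_1=\varrho$ and

$$P-(1-\eta)R\le X+\kappa TP. \tag{9}$$

For $\mathcal A_\eta$, take $C=(1-\eta)I+\eta T$. Since $\eta=\lambda(1-\eta)$, two applications of (9) give

$$P-CR\le X+\lambda T\,(P-(1-\eta)R)\le X+\lambda TX+\lambda^2T^2P. \tag{10}$$

For $\mathcal L_\eta$, take $C=(1-\eta)(I-\eta T)^{-1}$. Rearrange (9) and multiply by the nonnegative matrix $(I-\eta T)^{-1}$ to obtain

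$$P-CR\le(I-\eta T)^{-1}X. \tag{11}$$

In each case the right side is nonnegative and has total mass $\varrho/(1-\eta)+\epsilon_0$. The law $CR$ is null, so $d(P)\le M(P)/(1-\eta)+\epsilon_0$. This proves Lemma 2. $\blacksquare$

### A.3 Proof of Theorem 1(i)

For a law on $N$ points, Cauchy–Schwarz gives $\mathbb E\|\widehat P-P\|_1\le\sqrt{N/n}$. The bounded-differences inequality then gives

$$\|\widehat P-P\|_1\le\sqrt{N/n}+\sqrt{2\log(1/\alpha)/n} \tag{12}$$

with probability at least $1-\alpha$. With $N=|\mathcal H|K$, the stated sample size ensures $\mathrm{TV}(\widehat P,P)\le\gamma/20$. In that case $|M(\widehat P)-M(P)|\le\gamma/5$.

Accept when $M(\widehat P)>\gamma/4$. A null law has $M(P)\le0$. If $d(P)\ge\lambda^2+\gamma$, then (5) gives $M(P)\ge\gamma/2$. Both error probabilities are at most $\alpha$. $\blacksquare$

## Appendix B. Proof of the Matching Hardness Bound

We use the following form of Label Cover hardness. It follows from the PCP theorem and parallel repetition (Arora et al., 1998; Raz, 1998), applied to the regular instances of Feige (1998).

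**Label Cover.** *An instance consists of a biregular bipartite graph $(U,U',\mathcal E)$ and a map $\pi_e:[J]\to[J]$ for each edge. A labeling $\ell$ satisfies $e=(u,v)$ if $\pi_e(\ell(u))=\ell(v)$. For every $\sigma>0$ there is a constant $J$ for which it is NP-hard to distinguish fully satisfiable instances from instances in which no labeling satisfies more than a fraction $\sigma$ of the edges.*

Set $\sigma=\delta/3$ and take the corresponding $J$. Fix a rational $w>0$ with $w(J+3)(J+1)\le\delta/3$. Constants in $O(\cdot)$ depend only on $J$ and $w$.

The construction forces any nearby null explanation to encode a fractional labeling in its channel. A fractional labeling with no large entries then creates reports of total mass about $\eta^2$ in cells where none are observed.

### B.1 Construction

The classes are the pairs $(v,a)$ with $v\in U\cup U'$ and $a\in[J]$, one selector class for each $u\in U$, and three further classes $*$, $\circ$ and $\diamond$. Let $\nu_v=1/(2|U|)$ for $v\in U$ and $\nu_v=1/(2|U'|)$ for $v\in U'$.

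Form a weighted list of sets of classes:

$$A_v=\{(v,a):a\in[J]\},\qquad\text{with weight }\nu_v,$$

$$A_{e,c}=\{(u,a):\pi_e(a)=c\}\cup\{(v,c'):c'\ne c\},\qquad\text{with weight }1/|\mathcal E| .$$

The first line ranges over all vertices. The second ranges over edges $e=(u,v)$ and labels $c\in[J]$. Write $\omega_A$ for the weight of a list entry $A$. The weights sum to $J+1$.

Define an unnormalized table $\widetilde P$ with four types of history.

| History | Vector $\widetilde P_h$ | $(g,b)$ |
|---|---|---|
| $h_u$, for $u\in U$ | $2\nu_u\,(e_u+\lambda\sum_{j\in A_u}e_j)$ | $(\diamond,\diamond)$ |
| $h_A$, for each list entry | $w\,\omega_A\,(\sum_{j\in A}e_j+\lambda e_*)$ | $(\diamond,\diamond)$ |
| $h_+$ | $w\,(\sum_v\nu_v\sum_{j\in A_v}e_j+\lambda e_*)$ | $(*,\circ)$ |
| $h_-$ | $w\,(J+\lambda)\,e_\diamond$ | $(\circ,*)$ |

The total mass is

$$S=1+J\lambda+w(J+3)(J+\lambda)\le1+\delta/3+O(\eta).$$

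Set $P=\widetilde P/S$. This law is rational and has polynomial size. The histories $h_+$ and $h_-$ have equal mass, so the revision preserves prediction frequencies.

### B.2 Satisfiable Instances Are Null

Let $\ell$ satisfy every edge, and call the classes $(v,\ell(v))$ *chosen*. Let $T$ send each selector $u$ to $(u,\ell(u))$, send each chosen class to $*$, and fix all other classes. Put $C=(1-\eta)I+\eta T$. Up to positive factors, the columns of $C$ are

- $e_u+\lambda e_{(u,\ell(u))}$ for a selector $u$,
- $e_j+\lambda e_*$ for a chosen class $j$,
- $e_j$ for every other class $j$.

Each list entry contains exactly one chosen class. For $A_{e,c}$, this class is $(u,\ell(u))$ if $c=\ell(v)$, and $(v,\ell(v))$ otherwise.

Using also $\sum_v\nu_v=1$, we see that every $\widetilde P_h$ is a nonnegative combination of columns of $C$. None of these combinations uses column $*$ or column $\circ$. Hence $P=CR$ for a law $R$ with no mass on these two classes. Its gain is zero, so $P$ is null.

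### B.3 Unsatisfiable Instances Are Separated

Suppose no labeling satisfies more than a fraction $\sigma$ of the edges. Take any null law and rescale it to mass $S$. Write it as $Q=CR$, where $C=(1-\eta)I+\eta T$ and $\langle f,R\rangle\le0$. Let $D=\frac12\|Q-\widetilde P\|_1$. We show that

$$D\ge(1-\sigma-O(\eta))\,\eta^2. \tag{13}$$

We may assume $D\le\eta^2$. Since $\|R-Q\|_1\le2\eta S$,

$$\|R-\widetilde P\|_1=O(\eta),\qquad R\le Q/(1-\eta). \tag{14}$$

For $j\ne*$, put $x_j=T_{*j}\in[0,1]$. Write $x(A)=\sum_{j\in A}x_j$. At every history,

$$\eta\sum_{j\ne*}x_jR(h,j)\ \le\ Q(h,*)\ \le\ R(h,*)+\eta\sum_{j\ne*}x_jR(h,j). \tag{15}$$

**Step 1: packing constraints.** Apply the left inequality of (15) at $h_A$, where $\widetilde P(h_A,*)=w\omega_A\lambda$. This gives

$$w\,\omega_A\Big(x(A)-\frac1{1-\eta}\Big)\le\frac{(Q-\widetilde P)_+(h_A,*)}{\eta}+\|R_{h_A}-\widetilde P_{h_A}\|_1 .$$

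Take positive parts and sum over the list. By (14) and $D\le\eta^2$,

$$\sum_A\omega_A\,(x(A)-1)_+=O(\eta). \tag{16}$$

**Step 2: covering constraint.** Nonpositive gain implies $R(h_+,*)\le R(h_+,\circ)+R(h_-,*)$. The table $\widetilde P$ vanishes on both cells on the right. Hence (14) gives $R(h_+,*)\le D/(1-\eta)$. The right inequality of (15) at $h_+$ now yields

$$w\lambda-D\le\frac{D}{1-\eta}+\eta\Big(w\sum_v\nu_v\,x(A_v)+O(\eta)\Big).$$

Therefore $\sum_v\nu_vx(A_v)\ge1-O(\eta)$. Combining this with (16) gives

$$\sum_v\nu_v\,|x(A_v)-1|=O(\eta). \tag{17}$$

**Step 3: the largest entries are small on average.** For $u\in U$, let $y_u=\max_ax_{(u,a)}$, and label $u$ with a maximizer $\ell(u)$. Label each $v\in U'$ at random, giving label $c$ probability at least

$$\frac{x_{(v,c)}}{\max\{1,x(A_v)\}}\ge x_{(v,c)}-|x(A_v)-1| .$$

For an edge $e=(u,v)$ and $c=\pi_e(\ell(u))$, we have $x(A_{e,c})\ge y_u+x(A_v)-x_{(v,c)}$. The edge is thus satisfied with probability at least

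$$y_u-2\,|x(A_v)-1|-(x(A_{e,c})-1)_+ .$$

Average over edges. Biregularity, (16) and (17) give

$$\frac1{|U|}\sum_uy_u\le\sigma+O(\eta). \tag{18}$$

**Step 4: unobserved reports are forced.** At a selector history, $Q_{h_u}=(1-\eta)R_{h_u}+\eta TR_{h_u}$. Multiply coordinate $j\in A_u$ by $x_j\le y_u$ and sum to obtain

$$\sum_{j\in A_u}x_jQ(h_u,j)\le\sum_{j\in A_u}x_jR(h_u,j)+\eta\,y_u|R_{h_u}| .$$

Now sum over $u$. By (17), the left side is at least

$$\frac{\lambda}{|U|}\sum_ux(A_u)-D=\eta\,(1-O(\eta)).$$

By (14) and (18), $\sum_uy_u|R_{h_u}|\le\sigma+O(\eta)$. Consequently,

$$\sum_u\sum_{j\in A_u}x_jR(h_u,j)\ge\eta\,(1-\sigma-O(\eta)).$$

The left inequality of (15) gives $\sum_uQ(h_u,*)\ge\eta^2(1-\sigma-O(\eta))$. The table $\widetilde P$ is zero on all these cells, which proves (13).

Dividing by $S$ gives

$$d(P)\ge\frac{1-\delta/3-O(\eta)}{1+\delta/3+O(\eta)}\,\eta^2 .$$

This is at least $(1-\delta)\eta^2$ once $\eta$ is below a constant that depends only on $\delta$. Theorem 1(ii) follows. $\blacksquare$

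## Appendix C. Proof of Relay Certification

### C.1 A Hitting-Time Inequality

**Lemma 8.** *Let $C=(I+L_r)^{-1}$. For every $j$, we have $\max_kC_{jk}=C_{jj}$ and*

$$C_{jj}\sum_{k\ne j}r_{jk}\,\|Ce_j-Ce_k\|_1\le2 .$$

*Proof.* Run a Markov chain with jump rates $r$ from state $k$. The vector $Ce_k$ is its law at an independent exponential time of mean one. Let $a_k$ be the probability that the chain reaches $j$ before that time. The strong Markov property and memorylessness give

$$C_{jk}=a_kC_{jj},\qquad Ce_k\ge a_kCe_j .$$

The first relation proves the claim about the maximum. The second gives $\|Ce_j-Ce_k\|_1\le2(1-a_k)$. Finally, entry $(j,j)$ of $C(I+L_r)=I$ reads

$$C_{jj}+C_{jj}\sum_{k\ne j}r_{jk}(1-a_k)=1 .\qquad\blacksquare$$

### C.2 The Test

Write $P^j$ for the measure $P(\cdot,j)$ on histories and $|P^j|$ for its mass. Put

$$\tau=\frac{\gamma}{2K+2},\qquad n_0=\Big\lceil c_0\,\frac{|\mathcal H|+\log(K/\alpha)}{\tau^2}\Big\rceil,$$

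where $c_0$ is a large absolute constant. Decline if some label is reported fewer than $n_0$ times. Otherwise let $\hat\nu_j=\widehat P^j/|\widehat P^j|$, and define the cones

$$\mathcal K_j=\{F\ge0:\ \big\|F-|F|\,\hat\nu_j\big\|_1\le\tau|F|\}.$$

Accept exactly when there are no law $Q$ and measures $F_{jk}\in\mathcal K_j$ satisfying

$$\|Q-\widehat P\|_1\le\tau,\qquad Q^j\in\mathcal K_j,\qquad|Q^j|\ge|\widehat P^j|/2\quad\text{for all }j, \tag{19}$$

$$R:=Q+\sum_{j\ne k}F_{jk}\otimes(e_j-e_k)\ge0,\qquad\langle f,R\rangle\le0. \tag{20}$$

With auxiliary variables for the absolute values, this is a linear feasibility problem of polynomial size.

The probability that all counts reach $n_0$ while $Q=P$ violates (19) is at most $\alpha/2$. For the first condition, use (12) with $n\ge Kn_0$. For the second, condition on the reports and apply (12) within each label. For the third, a binomial count $N_j$ satisfies $\mathbb P(N_j\ge t)\le e^{-t/6}$ whenever $t\ge2\mathbb EN_j$. We take $t=\max\{n_0,2\mathbb EN_j\}$.

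### C.3 Level and Power

If $P$ is null, then (2) provides rates for which $(I+L_r)P$ is a law with nonpositive gain. Outside the exceptional event above, either a count is too small, or $Q=P$ and $F_{jk}=r_{jk}P^j$ are feasible. The test declines in both cases, so it has level $\alpha$.

Now suppose $d(P)\ge\gamma$ and $n\ge2n_0/\mu$. A Chernoff bound shows that all counts reach $n_0$ except with probability $Ke^{-n_0/4}\le\alpha/2$. Thus, with probability at least $1-\alpha$, the counts suffice and $\|P-\widehat P\|_1\le\tau$. We show that the program is infeasible on this event.

Take a feasible point and define

$$r_{jk}=\frac{|F_{jk}|}{|Q^j|},\qquad D_{jk}=F_{jk}-r_{jk}Q^j,\qquad C=(I+L_r)^{-1}.$$

Each $D_{jk}$ has mass zero. Both $F_{jk}$ and $Q^j$ lie in $\mathcal K_j$, so $\|D_{jk}\|_1\le2\tau r_{jk}|Q^j|$. Equation (20) makes $R$ a law and gives

$$CR-Q=\sum_{j\ne k}D_{jk}\otimes(Ce_j-Ce_k).$$

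Summing over histories shows that $Q$ and $CR$ have the same report marginal. Hence $|Q^j|\le\max_kC_{jk}=C_{jj}$. Lemma 8 now yields

$$\|CR-Q\|_1\le2\tau\sum_jC_{jj}\sum_{k\ne j}r_{jk}\|Ce_j-Ce_k\|_1\le4K\tau .$$

The law $CR$ is null and $\|P-Q\|_1\le2\tau$. Therefore $d(P)\le(2K+1)\tau<\gamma$, a contradiction. This proves Theorem 3. $\blacksquare$

## Appendix D. Proofs of the Identification Results

### D.1 Proof of Theorem 4

Inequality (8) gives $\mathcal I_0\subseteq\mathcal P$. Conversely, any $R\in\mathcal P$ satisfies (9) with $X=0$.

For $\mathcal A_\eta$, equation (10) then gives $P_h-CR_h\le\lambda^2T^2P_h$ at each history. The left side has mass zero, so its $\ell_1$ norm is at most $2\lambda^2|P_h|$. For $\mathcal L_\eta$, equation (11) gives $P\le CR$, and equal masses force $P=CR$. Thus $\mathcal P\subseteq\mathcal I_{\epsilon_0}$.

The program defining $\mathcal P$ is feasible, with $R=P$ and $T=I$, and it is bounded. Introduce a multiplier $t\ge0$ for its main inequality. Strong duality gives

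$$(1-\eta)\min_{R\in\mathcal P}\langle f,R\rangle=\max_{t\ge0}\ \min_{R,T}\big\{\langle t,P\rangle-\kappa\langle t,TP\rangle-(1-\eta)\langle t-f,R\rangle\big\}.$$

In the inner minimum, $T$ is stochastic and $R$ is any law with the history marginal of $P$. Its value is $V_P(t,1)$, which proves (6).

For $\mathcal L$, equation (2) gives

$$\mathcal I_0=\{P+L_rP:\ r\ge0,\ P+L_rP\ge0\}.$$

This is a nonempty bounded affine image of a polyhedron, so it is a polytope. Use the multiplier $f-s\ge0$ for the constraint $P+L_rP\ge0$. The Lagrangian is

$$\langle s,P+L_rP\rangle=\mathbb E[s_Y(H)]+\sum_{j\ne k}r_{jk}\,\mathbb E\big[\mathbf 1\{Y=j\}(s_j(H)-s_k(H))\big].$$

Its infimum over $r\ge0$ is finite exactly under the constraints of (7), and it then equals $\mathbb E[s_Y(H)]$. Strong duality completes the proof. $\blacksquare$

### D.2 Proof of Proposition 5(i)

Let $C$ be an invertible member of the family. Take $K$ equally likely histories, and regard tables as matrices with one column per history.

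The observed law $C/K$ is explained by the clean law $I/K$ through $C$. It is also explained by the clean law $C/K$ through $I$. By convexity, for each $a\in(0,1)$ there is a channel $C_a$ with

$$C_a\big((1-a)C+aI\big)=C .$$

For small $a$, this forces

$$C_a=\big((1-a)I+aC^{-1}\big)^{-1}=I-a\,(C^{-1}-I)+O(a^2).$$

Since $C_a\ge0$, every off-diagonal entry of $C^{-1}$ is nonpositive. Hence $C\in\mathcal L$. $\blacksquare$

### D.3 Proof of Proposition 5(ii)

Start from the law $P$ of Appendix B and give it total weight $\delta$. Add a history $h_0$ of probability $1-\delta$ with report law $(1-\eta)e_*+\eta e_\diamond$. Let the new policies disagree only at $h_0$, where $g=\diamond$ and $b=\circ$.

Every exact explanation has $R(h,k)=0$ wherever the observed table is zero, because $C_{kk}>0$. The new gain therefore equals $R(h_0,\diamond)\ge0$.

Suppose the instance is satisfiable. The explanation in Appendix B.2 does not use column $*$. Replace that column by $(1-\eta)e_*+\eta e_\diamond$, and assign state $*$ to $h_0$. This attains gain zero.

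Suppose instead that no labeling satisfies more than a fraction $\sigma$ of the edges. Every exact explanation then has $R(h_+,*)>0$. Otherwise, its restriction to the old histories would make the original comparison null.

Report $\diamond$ never occurs at $h_+$, so $C_{\diamond*}=0$. The only possible states at $h_0$ are $*$ and $\diamond$. Hence $R(h_0,\diamond)\ge(1-\delta)\eta$, with equality for the identity channel. This proves the first claim.

For the second claim, return to the original comparison. In the satisfiable case, the smallest gain on $\mathcal I_0$ is at most zero. In the other case, every $R\in\mathcal I_\epsilon$ explains a law within TV distance $\epsilon<d(P)$ of $P$, so it has positive gain. The set $\mathcal I_\epsilon$ is compact, so its smallest gain is positive. The sign of any number between the two minima distinguishes the cases. $\blacksquare$

## Appendix E. Proofs for Batches and Revision Selection

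### E.1 Proof of Theorem 6

Let $T$ be the stochastic matrix that defines the true channel. Put

$$X_i=t_i(Y_i)-\kappa\sum_kT_{kY_i}\,t_i(k)\in[-1,1].$$

We have $(I-\kappa T)C\le(1-\eta)I$ and $t_i\ge0$. Together with the deviation budget, these bound the conditional mean of $X_i$ by $(1-\eta)t_i(z_i)+2\zeta$.

A maximum over $k$ is at least its average under column $j$ of $T$. Also, $\max_k\{t_i(k)-\theta f_i(k)\}\ge t_i(z_i)-\theta f_i(z_i)$. Therefore

$$\widehat V_n-(1-\eta)\,\theta\,\Delta_n\le\frac1n\sum_i\big(X_i-(1-\eta)t_i(z_i)\big).$$

Each summand has conditional mean at most $2\zeta$ and conditional range of width at most two. By the Azuma–Hoeffding inequality, the right side is at most $2\zeta+\sqrt{2\log(1/\alpha)/n}$ with probability at least $1-\alpha$. This proves validity.

For power, condition on the histories and forecasts. The forecast law and $P_n$ have the same history marginal. Their values of $V$ therefore differ by at most $2\xi$, uniformly over $0\le t\le1$ and $0\le\theta\le1$. By (5), the selected pair satisfies

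$$V_{P_n}(t,\theta)\ge M(P_n)-4\xi\ge(1-\eta)(d(P_n)-\epsilon_0)-4\xi .$$

The random part of $\widehat V_n$ is

$$\min_{\pi:[K]\to[K]}\ \frac1n\sum_i\big\{t_i(Y_i)-\kappa\,t_i(\pi(Y_i))\big\}.$$

Apply Hoeffding's inequality to each of the $K^K$ maps and take a union bound. With probability at least $1-\beta$,

$$\widehat V_n\ge V_{P_n}(t,\theta)-\sqrt{2(K\log K+\log(1/\beta))/n}.$$

The stated condition then gives $B_n>0$. $\blacksquare$

### E.2 Proof of Proposition 7

The table $f=g-e_b$ is affine in $g$. Hence $V_P(t,1)$ is jointly concave and piecewise linear in $(t,g)$, and auxiliary variables turn its maximization into a linear program.

For fixed $g$, let $\Lambda(g)$ be the value in (6). Theorem 4 gives

$$\underline\Delta_{\epsilon_0}(g)\le\Lambda(g)\le\underline\Delta_0(g)\le1 .$$

The program is therefore bounded. For every $g\in\mathcal G$, its solution satisfies

$$\underline\Delta_0(g^*)\ge\Lambda(g^*)\ge\Lambda(g)\ge\underline\Delta_{\epsilon_0}(g).$$

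The incumbent makes the last quantity zero. For $\mathcal L$, the constraint $s\le g-e_b$ is linear in $(s,g)$, and (7) equals $\underline\Delta_0(g)$ for each $g$. $\blacksquare$
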